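# Strong convergence and dimension-free complexity for common solutions of mixed equilibrium problems, variational inclusions and fixed point problems without inverse strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Witthayarat, Cho and Kumam approximated, in a real Hilbert space, a common solution of a mixed equilibrium problem, two variational inclusions and the fixed point problem for countably many nonexpansive mappings. They assumed that the three explicitly evaluated operators are inverse strongly monotone. We replace each forward-backward step by a finite inner loop. When a common solution exists, strong convergence then holds for arbitrary everywhere defined maximal monotone operators, without continuity and without boundedness on bounded sets.

Suppose that one of the operators has modulus of continuity $\omega$ and resolvent parameter $s$, and define $\delta$ by $s\delta\omega(\delta)=\varepsilon^2$. Without knowing $\omega$, the algorithm finds a point whose three resolvent residuals are at most $\varepsilon$ after $O(\varepsilon^{-2}+\delta^{-2})$ evaluations of that operator. In infinite dimension, for small $\varepsilon$ and $\delta\le\varepsilon/15$, this order is optimal among all deterministic and randomized methods. For a Hölder exponent $\kappa\in[0,1)$ the optimal order is $\varepsilon^{-4/(1+\kappa)}$. Up to logarithms, this is the square of the order for a single inclusion.

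*Keywords:* Common solution; Mixed equilibrium problem; Variational inclusion; Monotone operator; Modulus of continuity; Oracle complexity.

## 1. Introduction

In what follows, $H$ is a real Hilbert space. Given a bifunction $\Theta:H\times H\to\mathbb R$, a convex function $\varphi:H\to\mathbb R$ and an operator $F:H\to2^H$, the *mixed equilibrium problem* asks for $x\in H$ and $\xi\in Fx$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle \xi,y-x\rangle\ge0,\qquad\forall y\in H.\tag{1.1}$$
The set of such $x$ is written $EP$. For operators $A,R:H\to2^H$, the *variational inclusion problem* is
$$0\in Ax+Rx,\tag{1.2}$$
and its solution set is written $I(A,R)$. With a further operator $B$ and nonexpansive mappings $T_1,T_2,\dots$ of $H$, we look for a point of
$$\Omega=\Big(\bigcap_{i\ge1}\operatorname{Fix}(T_i)\Big)\cap EP\cap I(A,R)\cap I(B,R).$$

In 2011, Yao, Cho and Liou [20] studied this problem with one inclusion. In 2012, Witthayarat, Cho and Kumam [19] added the second inclusion and considered the iteration
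$$\begin{cases}u_n=S_r(x_n-rFx_n),\\ z_n=J_{R,s_2}(u_n-s_2Bu_n),\\ y_n=J_{R,s_1}(z_n-s_1Az_n),\\ x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\nu G)]W_ny_n.\end{cases}\tag{1.3}$$
The notation is explained in Sections 2 and 3. Their strong convergence theorem needs each of $F,A,B$ to be inverse strongly monotone. For $A$ this means $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$, and the step must satisfy $s_1<2\alpha$.

Later, Aoyama and Kohsaka [2] gave an abstract viscosity theorem for sequences of quasi-nonexpansive mappings. Very recently, Sulaver [17] treated a related scheme with arbitrary weights in $(0,1)$ for $W_n$, and obtained rates under error bounds. Inverse strong monotonicity is still assumed there.

Several methods avoid that assumption at the price of another one. Those of Tseng [18] and Malitsky and Tam [9] solve one inclusion under Lipschitz or local continuity conditions. Censor, Gibali, Reich and Sabach [6] find common solutions of variational inequalities with Lipschitz monotone operators. Bruck's iteration [4] permits one discontinuous operator under a boundedness condition. Several merely monotone problems cannot be reduced to one by addition: if $A=-B$ is a rotation of the plane through a right angle, then every point is a zero of $A+B$.

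Evaluation counts are known for a single problem. For a variational inequality with a $\kappa$-Hölder monotone operator, the gap can be reduced to $\varepsilon$ in $O(\varepsilon^{-2/(1+\kappa)})$ evaluations [10, 16]. In the Lipschitz case the residual can be reduced to $\varepsilon$ in $O(\varepsilon^{-1})$ evaluations, up to logarithms [7]. We know of no earlier bound of optimal order for common solutions with non-Lipschitz operators.

In this paper we keep the last line of (1.3) and replace each of the first three by an inner loop. The loop uses only values of the operator and resolvents with smaller parameters. We prove the following.

1. The iterates converge strongly whenever $F,A,B$ are maximal monotone with domain $H$ and $\Omega\ne\emptyset$, for any $r,s_1,s_2>0$. The conditions on the remaining data are those of [19] or weaker, after the corrections in Remark 3.3. The convergence of (1.3) is a special case (Theorem 3.1 and Corollary 3.2).
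2. If $\alpha_n=O(1/n)$, the number of evaluations of each operator is bounded in terms of its own modulus of continuity, with no logarithmic loss (Theorem 3.4).
3. In infinite dimension this bound has optimal order for every modulus, in the range of accuracies stated in Theorem 3.5.

The counts concern $F,A,B$ and the resolvents, and not the mappings $T_i$. They bound the work needed to reach the first iterate that passes a computable test.

The inner loop combines three known ideas: the reflected step of [9], Nesterov's line search with an additive tolerance [12], and inexact proximal steps in the manner of Solodov and Svaiter [15]. The lower bound uses the hidden-coordinate technique of Nemirovski and Yudin [11], in the robust form of [5]. Earlier hard instances include smoothed maxima of linear functions [8] and affine chains [13]. Our main new ingredient is a bounded smoothing of the subdifferential of a maximum which is not a gradient (Lemma 2.7).

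## 2. Preliminaries

For a maximal monotone operator $M$ and $s>0$, put $J_{M,s}=(I+sM)^{-1}$. Every continuous monotone mapping $H\to H$ is maximal monotone.

**Lemma 2.1** ([3]). *Let $M$ and $A$ be maximal monotone, with $\operatorname{dom}A=H$.*

1. *$J_{M,s}$ and $I-J_{M,s}$ are nonexpansive on $H$, and $\operatorname{Fix}(J_{M,s})=M^{-1}0$. If $v\in Mx$, then $\|x-J_{M,s}x\|\le s\|v\|$.*
2. *As $s\downarrow0$, $J_{M,s}x$ converges strongly to the projection of $x$ onto $\overline{\operatorname{dom}M}$.*
3. *$A$ is bounded on a neighbourhood of each point, and $A+M$ is maximal monotone.*
4. *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

The function $\varphi$ is always convex and lower semicontinuous. As in [19], we impose the following conditions.

- (H1) $\Theta(x,x)=0$.
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$.
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous.
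- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.
- (H5) Given $x$ and $r>0$, there is $y_x$ such that $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z$ outside some bounded set.

**Lemma 2.2** ([14]). *Under (H1)–(H5), for each $x\in H$ and $r>0$ exactly one point $z=S_rx$ satisfies*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in H.$$

Define
$$R_\Theta z=\{v:\Theta(z,y)+\varphi(y)-\varphi(z)\ge\langle v,y-z\rangle\ \text{ for all }y\}.$$
This operator is monotone by (H2), and $z=S_rx$ means $x\in z+rR_\Theta z$. By Minty's theorem $R_\Theta$ is maximal monotone. Moreover $S_r=J_{R_\Theta,r}$ and $EP=I(F,R_\Theta)$.

Fix $\lambda_i\in(0,1)$. The $W$-mapping is given by
$$U_{n,n+1}=I,\qquad U_{n,i}=\lambda_iT_iU_{n,i+1}+(1-\lambda_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.$$
While computing $W_ny$ one also obtains the number
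$$P_n(y)=\sum_{i=1}^n\lambda_1\cdots\lambda_i(1-\lambda_i)\|T_iU_{n,i+1}y-y\|^2 .$$

**Lemma 2.3** ([17, Theorem 3.1]). *For $p\in\bigcap_i\operatorname{Fix}(T_i)$, $y\in H$ and $i\le n$,*
$$\|W_ny-p\|^2\le\|y-p\|^2-P_n(y),\qquad\|W_ny-y\|^2\le\frac{\lambda_1}{1-\lambda_1}P_n(y),\qquad\|T_iy-y\|^2\le C_iP_n(y),$$
*where $C_i$ depends only on $\lambda_1,\dots,\lambda_{i+1}$.*

*Proof.* Put $\xi_i=T_iU_{n,i+1}y-y$ and $\xi_{n+1}=0$. Then
$$\|U_{n,i}y-p\|^2\le(1-\lambda_i)\|y-p\|^2+\lambda_i\|U_{n,i+1}y-p\|^2-\lambda_i(1-\lambda_i)\|\xi_i\|^2 .$$
Multiply by $\lambda_1\cdots\lambda_{i-1}$ and sum to get the first inequality. The others follow from $W_ny-y=\lambda_1\xi_1$ and $\|T_iy-y\|\le\|\xi_i\|+\lambda_{i+1}\|\xi_{i+1}\|$. ∎

The next definition isolates the properties of a forward-backward step that we need.

**Definition 2.4.** Let $M$ be maximal monotone and $s,\eta,K>0$. A pair $(x^+,Q)\in H\times[0,\infty)$ is a *$K$-step for $(M,s)$ at $x$ with tolerance $\eta$* if

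- (S1) $\|x^+-p\|^2\le\|x-p\|^2-Q+\eta$ for all $p\in M^{-1}0$;
- (S2) $\max\{\|x-J_{M,s}x\|^2,\ \|x-x^+\|^2\}\le K(Q+\eta)$.

A set-valued operator $A$ with domain $H$ is evaluated through a fixed selection $a(x)\in Ax$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. We say that $A$ *has modulus* $\omega$ if
$$\|a(x)-a(y)\|\le\omega(\|x-y\|)\qquad(x\ne y).$$
We allow $\omega(0+)>0$, so every bounded operator has a constant modulus. The function $t\omega(t)$ increases continuously from $0$ to $\infty$. Hence, for $s,\varepsilon>0$, there is a unique $\delta>0$ with
$$s\,\delta\,\omega(\delta)=\varepsilon^2.\tag{2.1}$$

**Procedure 2.5.** The input consists of $A,R,s,x,\eta$ and a level $\Pi_*\in(0,\frac14]$. Unless stated otherwise, $\Pi_*=\frac14$. Start with $q=y=x$, $\theta=\frac12$, $\Pi=1$ and $Q=0$. While $\Pi>\Pi_*$, compute the trial point
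$$y'=J_{R,\theta s}\big((1-\theta)q+\theta x-\theta s\,a(y)\big)$$
and test whether
$$8\theta^2s^2\|a(y')-a(y)\|^2\le\|y'-y\|^2+4\theta\eta .\tag{2.2}$$
If (2.2) fails, halve $\theta$. If it holds, accept the trial and set, in this order,
$$q\leftarrow y'-\theta s\,(a(y')-a(y)),\quad y\leftarrow y',\quad \Pi\leftarrow(1-\theta)\Pi,\quad Q\leftarrow(1-\theta)Q+\theta\|y'-x\|^2 .$$
When $\Pi\le\Pi_*$, return $(q,Q)$.

**Lemma 2.6.** *Let $A,R$ be maximal monotone with $\operatorname{dom}A=H$, let $M=A+R$, and let $s,\eta>0$.*

1. *Procedure 2.5 stops after finitely many trials.*
2. *Its output is a $9$-step for $(M,s)$ at $x$ with tolerance $\eta$, and $\|q-J_{M,s}x\|^2\le\Pi_*\|x-J_{M,s}x\|^2+\eta$.*
3. *If $A$ has modulus $\omega$, and $\delta>0$ satisfies $s\delta\omega(\delta)\le\eta$, then the procedure uses at most $C(1+s\omega(\delta)/\delta)\log(1/\Pi_*)$ evaluations of $A$ and of resolvents of $R$. Here $C$ is an absolute constant.*

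*Proof.* **Step 1.** We derive a basic inequality. Number the accepted trials $k=1,2,\dots$, with $q_0=y_0=x$ and $\Pi_0=1$. By the definition of the resolvent there is $v_k\in sMy_k$ such that
$$q_k=(1-\theta_k)q_{k-1}+\theta_k(x-v_k).$$
Fix $z\in H$ and put $b_k=\|q_k-y_k\|^2$. The function $q\mapsto\|q-z\|^2-\|q-y_k\|^2$ is affine, so
$$\begin{aligned}\|q_k-z\|^2-b_k={}&(1-\theta_k)\big(\|q_{k-1}-z\|^2-\|q_{k-1}-y_k\|^2\big)\\&+\theta_k\big(\|x-z\|^2-\|x-y_k\|^2-2\langle v_k,y_k-z\rangle\big).\end{aligned}$$
We have $\|q_{k-1}-y_k\|^2\ge\frac12\|y_k-y_{k-1}\|^2-b_{k-1}$. The test (2.2) says that $2b_k\le\frac14\|y_k-y_{k-1}\|^2+\theta_k\eta$. Since $\theta_k\le\frac12$, it follows that
$$\begin{aligned}\|q_k-z\|^2+b_k\le{}&(1-\theta_k)\big(\|q_{k-1}-z\|^2+b_{k-1}\big)\\&+\theta_k\big(\|x-z\|^2+\eta-\|x-y_k\|^2-2\langle v_k,y_k-z\rangle\big).\end{aligned}$$
Put $c_{k,i}=\theta_i\Pi_k/\Pi_i$. Then $\sum_{i=1}^kc_{k,i}=1-\Pi_k$ and $Q_k=\sum_{i=1}^kc_{k,i}\|x-y_i\|^2$. Induction gives
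$$\|q_k-z\|^2+\sum_{i=1}^kc_{k,i}\big[\|x-y_i\|^2+2\langle v_i,y_i-z\rangle\big]\le\|x-z\|^2+\eta .\tag{2.3}$$

**Step 2.** We prove (2), assuming that the procedure stops. Taking $z\in M^{-1}0$ in (2.3) gives (S1).

From now on let $z=J_{M,s}x$. Since $x-z\in sMz$, the bracket in (2.3) is at least
$$\|x-y_i\|^2+2\langle x-z,y_i-z\rangle=\|x-z\|^2+\|y_i-z\|^2.$$
Hence, for every $k$,
$$\|q_k-z\|^2+\sum_{i=1}^kc_{k,i}\|y_i-z\|^2\le\Pi_k\|x-z\|^2+\eta .\tag{2.4}$$
This gives the last assertion of (2). Using $\|y_i-z\|^2\ge\frac12\|x-z\|^2-\|x-y_i\|^2$ and $\Pi\le\frac14$ at termination, we also get
$$\|q-z\|^2+\tfrac18\|x-z\|^2\le Q+\eta .$$
By the Cauchy–Schwarz inequality, $(\|q-z\|+\|x-z\|)^2\le9(Q+\eta)$. This implies (S2).

**Step 3.** We prove (1). Suppose that the procedure runs forever. Then $\Pi_k>\Pi_*$ for all $k$, so $\sum_k\theta_k<\infty$. Consequently $\theta$ is halved infinitely often.

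We claim that the current pair $(q,y)$ converges strongly. This is clear if only finitely many trials are accepted, so assume the contrary.

Choose $\varrho,L>0$ such that $\|a(z')\|\le L$ whenever $\|z'-z\|\le\varrho$. Monotonicity between $y$ and $z'=z+\varrho\,a(y)/\|a(y)\|$ gives
$$\langle a(y),y-z\rangle\ge\varrho\|a(y)\|-L(\|y-z\|+\varrho),$$
and this inequality also holds when $a(y)=0$. Fix $g\in Rz$. By monotonicity of $R$,
$$\langle v_i,y_i-z\rangle\ge s\varrho\|a(y_i)\|-s(L+\|g\|)\|y_i-z\|-sL\varrho .$$
The term $\|x-y_i\|^2$ absorbs the term linear in $\|y_i-z\|$. So the bracket in (2.3) is at least $2s\varrho\|a(y_i)\|-C'$, with $C'$ independent of $i$.

As $c_{k,i}\ge\Pi_*\theta_i$, we conclude that $\sum_i\theta_i\|a(y_i)\|<\infty$. Since $\theta_i$ is nonincreasing, also $\sum_i\theta_i\|a(y_{i-1})\|<\infty$. Therefore $\sum_k\|q_k-y_k\|<\infty$. By (2.4), $\{q_k\}$ is bounded. Thus
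$$y_k=J_{R,\theta_ks}(y_{k-1}+\xi_k),\qquad \xi_k=q_{k-1}-y_{k-1}+\theta_k\big(x-q_{k-1}-s\,a(y_{k-1})\big),\qquad\sum_k\|\xi_k\|<\infty .$$

Fix $l$. Put $\hat y_l=y_l$ and $\hat y_k=J_{R,\theta_ks}\hat y_{k-1}$ for $k>l$. Then $\|y_k-\hat y_k\|\le\sum_{i>l}\|\xi_i\|$. The vectors $g_k=(\hat y_{k-1}-\hat y_k)/(\theta_ks)\in R\hat y_k$ satisfy $\langle g_k-g_{k+1},g_{k+1}\rangle\ge0$, so their norms do not increase. Since $\sum\theta_k<\infty$, the sequence $\{\hat y_k\}$ converges. Letting $l\to\infty$ shows that $\{y_k\}$ is Cauchy, and $\{q_k\}$ has the same limit. The claim follows.

By local boundedness, $a(y)$ stays bounded. As $\theta\to0$, the argument of the resolvent in the trials converges. By Lemma 2.1(1) and (2), so do the trial points $y'$, and hence $a(y')$ stays bounded too. The left side of (2.2) is then $O(\theta^2)$, so all late trials are accepted. This contradicts the infinitely many halvings.

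**Step 4.** We prove (3). Put $\theta_*=\delta/(\sqrt8\,s\omega(\delta))$. Consider a trial with $\theta\le\theta_*$, and let $t=\|y'-y\|$.

If $t\ge\delta$, then $\omega(t)\le t\omega(\delta)/\delta$, and the left side of (2.2) is at most $t^2$. If $t<\delta$, it is at most $\sqrt8\,\theta s\delta\omega(\delta)\le4\theta\eta$. In both cases the trial is accepted.

Thus $\theta\ge\underline\theta:=\frac12\min\{1,\theta_*\}$ throughout. At most $\log_2(1/\underline\theta)$ trials are rejected, and at most $1+\underline\theta^{-1}\log(1/\Pi_*)$ are accepted. Apart from $a(x)$, each trial needs one resolvent and one new value of $a$. ∎

The last lemma supplies the hard instances. Let
$$\Delta_N=\Big\{w\in\mathbb R^N:w_j\ge0,\ \sum_jw_j\le1\Big\},\qquad(\mathcal Lw)_j=w_1+\dots+w_j .$$
Then $\langle\mathcal Lw,w\rangle=\frac12\|w\|^2+\frac12(\sum_jw_j)^2$, so $\mathcal L$ is strongly monotone. Fix $\ell>0$. For each $\xi\in\mathbb R^N$ there is therefore a unique $w=w^N(\xi)\in\Delta_N$ with
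$$\langle\xi+\ell\mathcal Lw,\ v-w\rangle\ge0,\qquad\forall v\in\Delta_N.\tag{2.5}$$
Put $\sigma^N(\xi)=\sum_jw^N_j(\xi)$.

**Lemma 2.7.** *Let $w,\sigma$ and $w',\sigma'$ correspond to $\xi$ and $\xi'$.*

1. *$-\langle w-w',\xi-\xi'\rangle\ge\frac\ell2\big(\|w-w'\|^2+|\sigma-\sigma'|^2\big)$.*
2. *$\|w-w'\|\le2\min\{1,\|\xi-\xi'\|/\ell\}$ and $|\sigma-\sigma'|\le\|\xi-\xi'\|/\ell$.*
3. *$w^N(0)=0$. If $\sigma<1$, then $\xi_j>-\ell$ for every $j$.*
4. *If $\xi_j\ge\xi_k$ for all $j>k$, then $w^N(\xi)=(w^k(\xi_1,\dots,\xi_k),0,\dots,0)$.*

*Proof.* Adding the two inequalities (2.5) gives (1).

The right side of (1) dominates both $\frac\ell2\|w-w'\|^2$ and $\ell\|w-w'\|\,|\sigma-\sigma'|$. Together with $\|w\|,\|w'\|\le1$, this gives (2).

Clearly $w^N(0)=0$. If $\sigma<1$, any coordinate of $w$ can be increased inside $\Delta_N$. So $\xi_j\ge-\ell(\mathcal Lw)_j\ge-\ell\sigma>-\ell$, which is (3).

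For (4), let $\tilde w$ be the proposed vector and put $g=\xi+\ell\mathcal L\tilde w$. Then $g_j\ge g_k$ for $j>k$. Given $v\in\Delta_N$, move all its mass on the indices $j>k$ to the index $k$, and call the result $\tilde v$. Then $\langle g,v\rangle\ge\langle g,\tilde v\rangle\ge\langle g,\tilde w\rangle$, so $\tilde w$ solves (2.5). ∎

## 3. Main Results

We first prove convergence, then bound the number of evaluations, and finally show that the bound is sharp. Accuracy is measured by
$$\operatorname{res}(x)=\max\big\{\|x-J_{F+R_\Theta,r}x\|,\ \|x-J_{B+R,s_2}x\|,\ \|x-J_{A+R,s_1}x\|\big\}.$$
This measure remains meaningful for discontinuous operators. Indeed, $\|x-J_{M,s}x\|\le\varepsilon$ implies that $x$ is within $\varepsilon$ of a point $z$ with $\operatorname{dist}(0,Mz)\le\varepsilon/s$.

**Theorem 3.1.** *Let $F,A,B$ be maximal monotone operators with domain $H$, and let $R$ be maximal monotone. Let $\Theta,\varphi$ satisfy (H1)–(H5), let each $T_i$ be nonexpansive, and assume $\Omega\neq\emptyset$. Let $G$ be a bounded linear operator with $\langle Gx,x\rangle\ge\mu\|x\|^2$, and let $f$ be a $\rho$-contraction. Let $u\in H$ and $\nu,\gamma\ge0$, with*
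$$\tau:=1+\nu\mu-\gamma\rho>0 .$$
*Suppose that $\alpha_n,\beta_n\in[0,1]$ and $b\in[0,1)$ satisfy*

- *(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(C2) $\beta_n\le b$ for all large $n$.*

*Take any $r,s_1,s_2,\eta_1>0$ and $x_1\in H$. For a fixed $K$, let*
$$\begin{cases}(u_n,Q_n^1)\text{ be a }K\text{-step for }(F+R_\Theta,r)\text{ at }x_n,\\ (z_n,Q_n^2)\text{ be a }K\text{-step for }(B+R,s_2)\text{ at }u_n,\\ (y_n,Q_n^3)\text{ be a }K\text{-step for }(A+R,s_1)\text{ at }z_n,\\ x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\nu G)]W_ny_n,\\ E_n=\eta_n+Q_n^1+Q_n^2+Q_n^3+P_n(y_n),\qquad\eta_{n+1}=\frac{1-b}{12}E_n,\end{cases}\tag{3.1}$$
*where all three steps have tolerance $\eta_n$. Procedure 2.5 always produces such steps, with $K=9$.*

*Then $\{x_n\},\{u_n\},\{z_n\},\{y_n\}$ converge strongly to the unique $x^*\in\Omega$ with*
$$\langle Dx^*,x-x^*\rangle\ge0\quad\forall x\in\Omega,\qquad\text{where }Dx=(I+\nu G)x-\gamma f(x)-u.\tag{3.2}$$
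*If $G$ is self-adjoint and $\gamma f=\nabla h$, then $x^*$ minimizes $\frac\nu2\langle Gx,x\rangle+\frac12\|x-u\|^2-h(x)$ over $\Omega$.*

*Proof.* All $\eta_n$ are positive, so the assertion about Procedure 2.5 is Lemma 2.6.

The set $\Omega$ is closed and convex, and $D$ is Lipschitz and $\tau$-strongly monotone. Hence (3.2) has a unique solution. In the potential case $D$ is the gradient of the stated convex function, and (3.2) is its optimality condition.

Put
$$w_n=W_ny_n,\qquad d_n=\|x_n-x^*\|,\qquad c_n=\|w_n-x_n\|,\qquad g=\|Dx^*\|,\qquad V_n=d_n^2+8\eta_n .$$
Below, $C$ and $n_0$ depend only on $K,\lambda_1,b,\nu\|G\|,\gamma\rho,\tau$ and the sequences $\{\alpha_n\},\{\beta_n\}$. The value of $C$ may change from line to line.

**Step 1.** We bound the residuals by $E_n$. Condition (S1) and Lemma 2.3 give
$$\|w_n-x^*\|^2\le d_n^2-E_n+4\eta_n.\tag{3.3}$$
By (S2), each of $\|x_n-u_n\|$, $\|u_n-z_n\|$, $\|z_n-y_n\|$ is at most $\sqrt{KE_n}$. The same bound holds for the resolvent residual of each step at its starting point. Lemmas 2.1(1) and 2.3 now yield
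$$\operatorname{res}(x_n)\le3\sqrt{KE_n},\qquad c_n^2\le C\eta_{n+1},\qquad\|x_n-T_ix_n\|\le(6\sqrt K+\sqrt{C_i})\sqrt{E_n}\quad(i\le n).\tag{3.4}$$

**Step 2.** We show that, for $n\ge n_0$,
$$V_{n+1}\le(1-\tau\alpha_n)V_n-2\eta_{n+1}+2\alpha_n\langle Dx^*,x^*-x_n\rangle+C\alpha_n^2g^2.\tag{3.5}$$
Write $x_{n+1}=v_n-\alpha_ng_n$, where
$$v_n=\beta_nx_n+(1-\beta_n)w_n,\qquad g_n=Dx_n+(I+\nu G)(w_n-x_n).$$
By convexity, (3.3) and (C2), for large $n$ we have
$$\|v_n-x^*\|^2\le d_n^2-12\eta_{n+1}+4\eta_n.$$
Also $\|g_n\|\le g+C(d_n+c_n)$, and strong monotonicity of $D$ gives
$$\langle g_n,v_n-x^*\rangle\ge\tau d_n^2+\langle Dx^*,x_n-x^*\rangle-Cc_n(g+d_n+c_n).$$
Expanding $\|v_n-x^*-\alpha_ng_n\|^2$, we obtain
$$\begin{aligned}d_{n+1}^2\le{}&(1-2\tau\alpha_n)d_n^2-12\eta_{n+1}+4\eta_n+2\alpha_n\langle Dx^*,x^*-x_n\rangle\\&+C\alpha_nc_n(g+d_n)+C\alpha_nc_n^2+C\alpha_n^2(g^2+d_n^2).\end{aligned}$$
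By (3.4) and Young's inequality, the first term of the second line is at most $\eta_{n+1}+C\alpha_n^2(g^2+d_n^2)$. Choose $n_0$ so that, for $n\ge n_0$,
$$\beta_n\le b,\qquad C\alpha_nc_n^2\le\eta_{n+1},\qquad C\alpha_n^2\le\tau\alpha_n\le\tfrac12 .$$
Adding $8\eta_{n+1}$ to both sides and using $4\eta_n\le8(1-\tau\alpha_n)\eta_n$ gives (3.5).

**Step 3.** We show that
$$\sup_nV_n\le C\Lambda^2,\qquad\text{where }\Lambda^2=\|x_1-x^*\|^2+\|Dx^*\|^2+\eta_1.\tag{3.6}$$
Since $2gd_n\le\frac\tau2V_n+\frac2\tau g^2$, (3.5) implies
$$V_{n+1}\le\big(1-\tfrac\tau2\alpha_n\big)V_n-2\eta_{n+1}+C\alpha_ng^2\qquad(n\ge n_0).\tag{3.7}$$
Hence $V_n\le\max\{V_{n_0},Cg^2\}$ for $n\ge n_0$.

For every $n$, (3.3) gives $E_n\le V_n$, and we have $d_{n+1}\le d_n+c_n+\|g_n\|$. Thus $V_{n+1}\le C(V_n+g^2)$. Applying this for $n<n_0$ proves (3.6).

**Step 4.** We show that, for each $\varepsilon>0$ and all large $n$,
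$$2\alpha_n\langle Dx^*,x^*-x_n\rangle-2\eta_{n+1}\le\varepsilon\alpha_n.\tag{3.8}$$
Suppose that (3.8) fails along a subsequence. Along it we have $\alpha_n>0$, $\langle Dx^*,x^*-x_n\rangle>\varepsilon/2$ and $\eta_{n+1}\le\alpha_ngd_n\to0$.

Pass to a further subsequence converging weakly to some $x$. By (3.4) and Lemma 2.1(4), applied to the three resolvents and to each $T_i$, we have $x\in\Omega$. But $\langle Dx^*,x^*-x\rangle\ge\varepsilon/2$, which contradicts (3.2).

**Step 5.** We show that $x_n\to x^*$. By (3.5) and (3.8), for large $n$,
$$V_{n+1}\le(1-\tau\alpha_n)V_n+2\varepsilon\alpha_n .$$
Since $\sum\alpha_n=\infty$, we get $\limsup_nV_n\le2\varepsilon/\tau$. As $\varepsilon$ is arbitrary, $x_n\to x^*$ and $\eta_n\to0$. Then $E_n\to0$, and Step 1 shows that $u_n,z_n,y_n\to x^*$. ∎

**Corollary 3.2** ([19, Theorem 3.1]). *In Theorem 3.1, let $F,A,B$ be inverse strongly monotone, and let $r,s_1,s_2$ be less than twice the respective constants. Then the sequence (1.3) converges strongly to $x^*$.*

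*Proof.* Let $A$ have constant $\alpha$, let $s<2\alpha$, and put $x^+=J_{R,s}(x-sAx)$. For $p\in I(A,R)$, monotonicity of $R$ gives
$$\|x^+-p\|^2\le\|x-p\|^2-\|x-x^+\|^2-2s\langle Ax-Ap,x^+-p\rangle .$$
The last inner product is at least $-\|x-x^+\|^2/(4\alpha)$. So (S1) holds with $Q=(1-\frac s{2\alpha})\|x-x^+\|^2$.

Moreover $x^+=J_{A+R,s}(x-sAx+sAx^+)$, whence $\|x-J_{A+R,s}x\|\le3\|x-x^+\|$. So (S2) holds with $K=9/(1-\frac s{2\alpha})$, for every tolerance. The same argument applies to $B$ and $F$. Thus (1.3) is an instance of (3.1). ∎

**Remark 3.3.** We read the condition $r<2\rho$ in [19] as referring to the constant of $F$.

The condition printed there for $\gamma$ is $\gamma\rho<(1+\nu)\mu$. It implies $\tau>0$ when $\mu\le1$, but it is insufficient when $\mu>1$. To see this, take $H=\mathbb R$, trivial constraints, $G=\mu I$, $f=\rho I$, $u=1$ and $\gamma\rho=1+\nu\mu$. Then $x_{n+1}=x_n+\alpha_n$, which diverges.

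**Theorem 3.4.** *In Theorem 3.1, compute the steps by Procedure 2.5 and assume $\sup_nn\alpha_n<\infty$. Let $0<\varepsilon\le\sqrt{\eta_1}$, and let $n_\varepsilon$ be the first $n$ with $81E_n\le\varepsilon^2$. Then*
$$\operatorname{res}(x_{n_\varepsilon})\le\varepsilon,\qquad\|x_{n_\varepsilon}-T_ix_{n_\varepsilon}\|\le(2+\sqrt{C_i})\,\varepsilon\quad(i\le n_\varepsilon),\qquad n_\varepsilon\le C\Lambda^2/\varepsilon^2 .$$
*Suppose that one of $F,A,B$ has modulus $\omega$. Let $s$ be its parameter ($r$, $s_1$ or $s_2$), and define $\delta$ by (2.1). In the first $n_\varepsilon$ iterations, this operator and the resolvents in its inner loop are evaluated at most*
$$C\Lambda^2\Big(\frac1{\varepsilon^2}+\frac1{\delta^2}\Big)\tag{3.9}$$
*times. Here $\Lambda$ is given by (3.6), and $C$ depends only on $\lambda_1,b,\nu\|G\|,\gamma\rho,\tau,\{\alpha_n\},\{\beta_n\}$.*

*Proof.* For $N\ge n_0$, sum (3.7) over $N\le n<2N$. The sum of the $\alpha_n$ over this range is bounded independently of $N$. With (3.6) this gives
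$$\min_{N\le n<2N}E_n\le C\Lambda^2/N .$$
As $\varepsilon\le\Lambda$, it follows that $n_\varepsilon\le C\Lambda^2/\varepsilon^2$. The residual bounds are (3.4) with $K=9$.

Put $c_0=(1-b)/972$. By the minimality of $n_\varepsilon$, and since $\eta_1\ge\varepsilon^2$, we have $\eta_n\ge c_0\varepsilon^2$ for all $n\le n_\varepsilon$. Hence $\delta'=c_0\delta$ satisfies $s\delta'\omega(\delta')\le\eta_n$ for these $n$. By Lemma 2.6(3), each inner loop for the operator in question costs at most
$$C\big(1+s\omega(\delta')/\delta'\big)\le C\big(1+\varepsilon^2/\delta^2\big)$$
evaluations. Multiplying by $n_\varepsilon$ gives (3.9). ∎

For example, suppose that $\operatorname{dist}(0,\Omega)\le d$. Take
$$\nu=\gamma=b=\beta_n=0,\qquad u=x_1=0,\qquad\lambda_1=\tfrac12,\qquad\alpha_n=\tfrac1n,\qquad\eta_1=d^2 .$$
Then $\Lambda^2\le3d^2$. For $\delta\le\varepsilon\le d$, the count (3.9) is at most an absolute constant times $d^2/\delta^2$.

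We now show that this order cannot be improved. A *method* is given all the data except $A$, and learns $Ax$ by a query at a point $x$ of its choice. Each query, and the final output, is a measurable function of a random seed and the earlier answers. There is no restriction on memory or on the location of the queries.

**Theorem 3.5.** *Let $H$ be infinite-dimensional, let $\omega$ be any modulus, and let $s,d,\varepsilon>0$. Define $\delta$ by (2.1), and assume*
$$15\delta\le\varepsilon\le d/15 .$$
*Take $\Theta=0$, $\varphi=0$, $F=R=0$, $T_i=I$ and $s_1=s_2=s$. There is a continuous monotone mapping $B$ with modulus $\omega$ that has the following property.*

*For every method making at most $d^2/(45000\,\delta^2)$ queries, there is a continuous monotone mapping $A$ with modulus $\omega$ such that $\operatorname{dist}(0,\Omega)\le d$ and the output $x$ satisfies $\operatorname{res}(x)>\varepsilon$ with probability at least $\frac12$.*

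*Proof.* Put
$$\zeta=5\varepsilon,\qquad\ell=75\delta,\qquad c=\frac{\zeta^2}{2s\ell},\qquad n=\Big\lfloor\frac{d^2}{8\ell^2}\Big\rfloor,\qquad N=2n .$$
Then $\ell\le\zeta\le d/3$. Hence $n\ge1$ and $\ell\sqrt n\ge d/4$. We may assume that the method makes exactly $n$ queries. Put also
$$\iota=\frac\ell{4N}\le\frac\ell8,\qquad p_j=2\ell-2j\iota\in\Big[\frac{3\ell}2,2\ell\Big]\quad(1\le j\le N).$$

Let $\chi$ be the projection of $\mathbb R$ onto $[-\zeta,\zeta]$. Fix an infinite orthonormal sequence and one of its members $\psi_0$. Further distinct members $\psi_1,\dots,\psi_N$ will be chosen in Step 2. Write
$$t(x)=\langle x,\psi_0\rangle,\qquad\xi^k(x)=\big(\langle x,\psi_j\rangle-p_j\big)_{j=1}^k .$$
Define $Bx=s^{-1}\chi(t(x))\psi_0$ and $A=A^N$, where
$$A^kx=-c\sum_{j=1}^kw^k_j(\xi^k(x))\,\psi_j+\frac1s\,\chi\big(t(x)+\zeta\sigma^k(\xi^k(x))\big)\psi_0.\tag{3.10}$$
Only $\psi_0,\dots,\psi_k$ enter $A^k$.

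**Step 1.** We check that the instance is admissible. The point $p=\sum_jp_j\psi_j$ satisfies $Ap=Bp=0$ and $\|p\|\le2\ell\sqrt N\le d$.

Take two points $x,x'$. Let $\hat t,\hat\sigma,\hat\chi$ be the differences of the corresponding values of $t$, $\sigma^N$ and $\chi$ in (3.10). Since $\chi$ is a projection, $\hat\chi(\hat t+\zeta\hat\sigma)\ge\hat\chi^2$. Therefore $\hat\chi\hat t\ge-\zeta^2\hat\sigma^2/4$. By Lemma 2.7(1),
$$\langle Ax-Ax',x-x'\rangle\ge\Big(\frac{c\ell}2-\frac{\zeta^2}{4s}\Big)\hat\sigma^2=0 .$$

Let $m=\min\{1,\|x-x'\|/\ell\}$. By Lemma 2.7(2) and $\ell\le\zeta$, we have $|\hat\chi|\le2\zeta m$. Thus, for $x\ne x'$,
$$\|Ax-Ax'\|\le\Big(2c+\frac{2\zeta}s\Big)m\le\frac{3\zeta^2}{s\ell}\,m=\omega(\delta)\,m\le\omega(\|x-x'\|).$$
The last inequality uses $\ell\ge\delta$ and the two defining properties of a modulus. So $A$ is continuous and monotone, with modulus $\omega$. The mapping $B$ is monotone and satisfies $\|Bx-Bx'\|\le2\zeta m/s$, so it has the same properties.

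**Step 2.** We choose the hidden directions. Suppose that $|\langle x,\psi_j\rangle|\le\iota$ for all $j\ge k$, where $k\ge1$. Since $p_k-p_j\ge2\iota$ for $j>k$, the vector $\xi^N(x)$ satisfies the hypothesis of Lemma 2.7(4). Hence
$$Ax=A^kx.\tag{3.11}$$

The coefficients of any random vector along an orthonormal sequence tend to zero pointwise, and therefore in probability. We use this in a simulated run of the method.

Let $X_1$ be its first query. Suppose that $X_1,\dots,X_k$ and $\psi_1,\dots,\psi_{k-1}$ are defined, with $k\le n$. Choose an unused member $\psi_k$ such that
$$\mathbb P\Big(\max_{i\le k}|\langle X_i,\psi_k\rangle|>\iota\Big)\le\frac1{2N}.$$
Answer the $k$th query by $A^kX_k$. This determines $X_{k+1}$, where $X_{n+1}$ denotes the output. Finally choose $\psi_{n+1},\dots,\psi_N$ in the same way, with the maximum taken over $i\le n+1$. These choices depend on the method, but not on the value of its seed.

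With probability at least $\frac12$, we have $|\langle X_i,\psi_j\rangle|\le\iota$ whenever $j\ge i$. On this event, (3.11) shows that the simulated run is the true run on $A$. Its output $x$ then satisfies
$$|\langle x,\psi_j\rangle|\le\ell/8\qquad(n<j\le N).\tag{3.12}$$

**Step 3.** We show that (3.12) and $\|x-z\|\le\varepsilon$ imply $\sigma^N(\xi^N(z))=1$. Otherwise Lemma 2.7(3) gives $\langle z,\psi_j\rangle>p_j-\ell\ge\ell/2$ for every $j\ge1$. Then
$$\|x-z\|\ge\tfrac38\ell\sqrt n\ge\tfrac3{32}d>\varepsilon .$$

**Step 4.** We show that (3.12) implies $\operatorname{res}(x)>\varepsilon$. Suppose not. Put $z=J_{A,s}x$ and $a=t(x)-t(z)$, so that $|a|\le\varepsilon<\zeta$.

Since $x-z=sAz$, Step 3 gives $a=\chi(t(z)+\zeta)$. As $|a|<\zeta$, this means $a=t(z)+\zeta$, that is,
$$2a=t(x)+\zeta .$$
In the same way, $a'=t(x)-t(J_{B,s}x)$ satisfies $|a'|\le\varepsilon$ and $2a'=t(x)$. Hence $5\varepsilon=\zeta=2(a-a')\le4\varepsilon$, a contradiction. ∎

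We finish by comparing the common solution problem with a single inclusion. The upper bound in part (2) uses a geometric schedule of regularizations, an idea familiar from Allen-Zhu [1].

**Corollary 3.6.** *Let $H$ be infinite-dimensional. Fix $L,s,d>0$ and $\kappa\in[0,1)$, and take $r=s_1=s_2=s$. Consider problems that have a solution of norm at most $d$ and whose explicitly evaluated operators have modulus $\omega(t)=Lt^\kappa$. Consider methods that succeed with probability greater than $\frac12$. As $\varepsilon\to0$, the least worst-case number of evaluations satisfies the following.*

1. *For the common solution problem, with target $\operatorname{res}(x)\le\varepsilon$, it has exact order $\varepsilon^{-4/(1+\kappa)}$.*
2. *For the single inclusion (1.2), with target $\|x-J_{A+R,s}x\|\le\varepsilon$, it lies between constant multiples of $\varepsilon^{-2/(1+\kappa)}$ and $\varepsilon^{-2/(1+\kappa)}\log^4(1/\varepsilon)$.*

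*Both upper bounds are attained by deterministic methods.*

*Proof.* (1) Here $\delta=(\varepsilon^2/(sL))^{1/(1+\kappa)}=o(\varepsilon)$. Apply Theorems 3.4 and 3.5.

(2) For the lower bound, consider a method making $n\ge1$ queries, and let $\varepsilon\le d/15$. In the preceding construction take $\ell=d/\sqrt{8n}$ and $c=\omega(\ell)/2$, and delete the $\psi_0$-term of (3.10). By Lemma 2.7, $A$ is monotone, has modulus $\omega$ and vanishes at $p$.

Steps 2 and 3 are unchanged. If an output $x$ satisfying (3.12) has residual at most $\varepsilon$, then $\sigma^N=1$ at $z=J_{A,s}x$. Therefore
$$\varepsilon\ge s\|Az\|\ge\frac{sc}{\sqrt{2n}}=\text{const}\cdot n^{-(1+\kappa)/2},$$
which is the lower bound.

For the upper bound, put $M=A+R$, $m=\lceil\log_2(d/\varepsilon)\rceil$, $t_k=2^{m-k}s$ and $z_0=0$. For $0\le k<m$, let $z_{k+1}$ be the point returned by Procedure 2.5 at $z_k$, with parameter $t_k$ and with
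$$\eta=\frac12\Big(\frac{t_k\varepsilon}{2ms}\Big)^2,\qquad\Pi_*=\frac1{32m^2}.$$
Let $Y_k=\|z_k-J_{M,t_k}z_k\|/t_k$. We claim that $Y_k\le(1+k/m)\varepsilon/s$.

For $k=0$ this follows from $Y_0\le d/t_0$. If it holds for $k$, then Lemma 2.6(2) gives
$$\|z_{k+1}-J_{M,t_k}z_k\|\le\frac{t_k\varepsilon}{2ms}.$$
The set $M(J_{M,t_k}z_k)$ contains a vector of norm $Y_k$. By Lemma 2.1(1), $Y_{k+1}\le Y_k+\varepsilon/(ms)$. This proves the claim, so $z_m$ has residual at most $2\varepsilon$.

Apply Lemma 2.6(3) with $t_kL\delta^{1+\kappa}=\eta$. Since $t_k\le2sd/\varepsilon$,
$$\frac{t_k\omega(\delta)}\delta=O\Big(t_k^{\frac{2\kappa}{1+\kappa}}(m/\varepsilon)^{\frac{2(1-\kappa)}{1+\kappa}}\Big)=O\big(m^2\varepsilon^{-2/(1+\kappa)}\big).$$
There are $m$ stages, and $\log(1/\Pi_*)=O(m)$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

## 4. Examples

**Example 4.1.** The iteration (1.3) has to be modified if the operators are merely monotone. Identify $H=\mathbb R^2$ with $\mathbb C$, and let $Ax=\mathrm ix$. Let $B,F,R,\Theta,\varphi,f,u,\nu$ be zero and let every $T_j=I$. Then $\Omega=\{0\}$, and (1.3) gives
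$$|x_{n+1}|^2=\big[(1-\alpha_n)^2+(1-\beta_n-\alpha_n)^2s_1^2\big]|x_n|^2 .$$
Under (C1) and (C2), the lower limit of the bracket exceeds $1$. So, if $x_1\ne0$ and all $\alpha_n<1$, then $|x_n|\to\infty$ for every $s_1>0$. The iteration (3.1) with Procedure 2.5 converges to $0$.

**Example 4.2.** On the space of square-summable real sequences, let $(Ax)_k=x_k^{2k-1}$ and $B=\partial\|\cdot\|$, with the other constraints trivial. The mapping $A$ is continuous and monotone, but it is unbounded on the ball of radius $2$. Every selection of $B$ is discontinuous at the unique common solution $0$.

Theorem 3.1 still gives strong convergence. Although $A$ has no modulus, Theorem 3.4 with $\alpha_n=1/n$ bounds the number of evaluations of $B$ by $O(\varepsilon^{-4})$.

**Example 4.3.** The table lists the optimal orders given by Theorems 3.4 and 3.5, for fixed $s$ and $d$ as $\varepsilon\to0$. Each modulus is given for $t\le1/e$ and is continued as a constant. The entries come from solving (2.1).

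| $\omega(t)$ | Order of $\delta$ | Order of the number of evaluations |
|---|---|---|
| $t\log(1/t)$ | $\varepsilon/\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $t^{1/2}$ | $\varepsilon^{4/3}$ | $\varepsilon^{-8/3}$ |
| $t^{1/3}$ | $\varepsilon^{3/2}$ | $\varepsilon^{-3}$ |
| $1/\log(1/t)$ | $\varepsilon^2\log(1/\varepsilon)$ | $\varepsilon^{-4}/\log^2(1/\varepsilon)$ |
| $1$ | $\varepsilon^2$ | $\varepsilon^{-4}$ |
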